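# Limit Sets of Singular Riemannian Barrier Systems on the Infinite Dimensional Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long time behaviour of the system (SRB): $\frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni0$. For a convex $\Phi$ attaining its minimum, Attouch, Bolte, Redont and Teboulle proved that the trajectories converge when $h$ is a smooth strongly convex function restricted to a finite dimensional polyhedron. We show that even weak convergence fails on the orthant of $\ell^2$, both for their gradient-projection system and for the regularized Lotka-Volterra systems. Every nonempty compact connected metric space is homeomorphic to the limit set of a relatively compact trajectory, for some convex $\mathcal C^\infty$ function $\Phi$ with Lipschitz gradient. For the gradient-projection system we obtain an exact criterion. Let $a\ne b$ be points of the orthant which agree in one coordinate and whose sum has infinite support. They can be weak cluster points of one trajectory if and only if $a_j/b_j$ does not tend to $1$ along that support, and strong cluster points if and only if it has no limit in $[0,+\infty]$.

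**Keywords:** Gradient-projection systems, barrier methods, Lotka-Volterra systems, Bregman distances, weak convergence, limit sets.

**AMS classification:** 34A60, 34G20, 37N40, 90C25.

## 1 Introduction

Attouch, Bolte, Redont and Teboulle [3] introduced the dynamical system

$$\text{(SRB)}\qquad \frac{d}{dt}\partial h(x(t))+\nabla\Phi(x(t))\ni0$$

in order to minimize $\Phi$ over the domain of a strongly convex function $h$ on a Hilbert space. Two instances, both attached to the constraints $x_j\ge0$, guide their work. The first is the regularized Lotka-Volterra system of [4], where $\mu,\nu>0$:

$$(\mathrm{RLV}_\mu)\qquad \dot x_j+\frac{x_j}{\mu+\nu x_j}\frac{\partial\Phi}{\partial x_j}(x)=0.$$

The second is its limit as the barrier parameter $\mu$ vanishes. This is a gradient-projection system, which for $\nu=1$ reads

$$\text{(LVVB)}\qquad x(t)=y(t)^+,\qquad \dot y(t)+\nabla\Phi(x(t))=0.$$

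Existence of solutions and, for a convex $\Phi$, convergence of the values are established in [3] in any Hilbert space. Convergence of $x(t)$ is obtained on finite dimensional polyhedra only [3, Theorem 4.2].

One might expect the restriction on the dimension to be technical. The classical gradient-projection system $\dot x+\nabla\Phi(x)+N_C(x)\ni0$ converges weakly whenever the convex function $\Phi$ has a minimum point on $C$ (Bruck [9]), although steepest descent need not converge strongly (Baillon [6]). The proof in [3] follows Opial's lemma [14], which was designed for weak convergence. Moreover, the projection $y\mapsto y^+$ is weakly sequentially continuous in $\ell^2$. We are thus led to two questions:

- Does the convergence theorem survive, at least weakly, with countably many coordinates?
- If not, which limit sets can occur?

The first answer is negative. Our main result, Theorem 4.1, says that for (LVVB) and for each (RLV$_\mu$), compactness and connectedness are the only topological restrictions on the limit set of a relatively compact trajectory. The objective can be taken convex and $\mathcal C^\infty$, with minimum points whose coordinates are all positive. Averaging in time does not restore convergence. For (LVVB), Theorem 2.1 identifies the obstruction: it lies in the relative size of the tails of the minimum points.

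Let us situate these results. Convergence theorems in finite dimension may be found in [1, 3, 4, 10]. The theory of Bregman monotone sequences in Banach spaces [7] works in the interior of $\operatorname{dom}h$, which is empty here. Bolte and Pauwels [8] gave a nonconvergent mirror descent sequence on a square by constructing a special Legendre function, whereas our kernels are prescribed. Pauwels [15] showed that the continuity property of Bregman distances on which the usual proofs rest characterizes polytopes among finite dimensional convex bodies. It is the failure of this property on the orthant of $\ell^2$ that we turn into oscillations. Recently Anagnostides, Panageas, Patris and Sandholm [2] used gradients accumulated in blocked coordinates to defeat the same gradient-projection dynamics on a finite dimensional box. Their objective is nonconvex, as it must be in view of [3].

Throughout, $\ell^2$ is indexed by $j\ge0$. We write $\ell^2_+$ and $\ell^2_{++}$ for the sets of its elements with nonnegative and with positive coordinates. We denote by $\mathcal F$ the class of nonnegative convex $\mathcal C^\infty$ functions whose derivatives of each order $k\ge2$ are bounded.

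## 2 The model example. The gradient-projection system in $\ell^2$.

The standing hypotheses are the following.

**H1.** $H$ is a real Hilbert space.

**H2.** $\Phi:H\to\mathbb R$ is convex, $\mathcal C^1$ and bounded below, and $\nabla\Phi$ is Lipschitz continuous on bounded sets.

**H3.** $h$ is proper, lower semicontinuous and $\alpha$-strongly convex, with $\alpha>0$.

A trajectory of (SRB) is a curve $x:[0,+\infty[\to H$ for which there is a $\mathcal C^1$ curve $u$ with $u(t)\in\partial h(x(t))$ and $\dot u=-\nabla\Phi(x)$. Let $S$ be the set of minimum points of $\Phi$ on $\operatorname{dom}h$, and put
$$D(a,t)=h(a)-h(x(t))-\langle u(t),a-x(t)\rangle\ge0.$$
We use three facts from [3, Theorem 3.1, Theorem 4.1, Lemma 4.2].

1. Exactly one trajectory starts from $x^0$ when $\partial h(x^0)$ is a singleton.
2. The value $\Phi(x(t))$ is nonincreasing and tends to $\inf_{\operatorname{dom}h}\Phi$.
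3. If $a\in S$, then $D(a,\cdot)$ is nonincreasing and $x$ is bounded.

System (LVVB) corresponds to $h=\frac12|\cdot|^2+\delta_{\ell^2_+}$ and $u=y$. In that case
$$D(a,t)=\tfrac12|x(t)-a|^2+\langle y(t)^-,a\rangle.\tag{1}$$

**Theorem 2.1** *Let $a\neq b$ belong to $\ell^2_+$. Set $J=\{j:a_j+b_j>0\}$ and $r_j=a_j/(a_j+b_j)$ for $j\in J$. Consider (LVVB) with objectives satisfying* **H2**.

- **a.** *If $J$ is finite or $r_j\to\frac12$, no trajectory has both $a$ and $b$ as weak cluster points.*
- **b.** *If $J$ is infinite and $r_j\to r\ne\frac12$, no trajectory has both $a$ and $b$ as strong cluster points. If moreover $a_0=b_0$, there are $\Phi\in\mathcal F$ with $S=[a,b]$ and a trajectory starting in $\ell^2_{++}$ whose set of weak cluster points is $[a,b]$.*
- **c.** *If $J$ is infinite, $(r_j)$ has no limit and $a_0=b_0$, there are $\Phi\in\mathcal F$ with $S=[a,b]$ and a relatively compact trajectory starting in $\ell^2_{++}$ whose limit set is $[a,b]$.*

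The condition $a_0=b_0$ reserves one coordinate for use as a clock. Any pair meets it after a common coordinate is appended, and this does not affect the three alternatives. The existence assertions are proved in section 5.

**Proof of the impossibility assertions.** Let $r=\lim r_j$, with $r=\frac12$ if $J$ is finite. Suppose that $x(t_n)\rightharpoonup a$ and $x(s_n)\rightharpoonup b$ with $t_n,s_n\to+\infty$, both convergences being strong if $r\ne\frac12$. By weak lower semicontinuity of $\Phi$, the points $a$ and $b$ lie in $S$.

The numbers $w_j(t)=(a_j+b_j)y_j(t)^-$ are nonnegative, and by (1) their sum is bounded in $t$. The quantity
$$(1-r)D(a,t)-rD(b,t)=\frac{1-r}2|x(t)-a|^2-\frac r2|x(t)-b|^2+\sum_{j\in J}w_j(t)(r_j-r)\tag{2}$$
has a limit $l$.

Given $\epsilon>0$, only finitely many $j$ satisfy $r_j>r+\epsilon$. For each of them $a_j>0$, so $w_j(t_n)=0$ for large $n$. The sum in (2) therefore has a nonpositive upper limit along $(t_n)$. Symmetrically, it has a nonnegative lower limit along $(s_n)$.

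We can pass to the limit in the other terms, because for $r=\frac12$ they form a continuous affine function of $x(t)$. This gives
$$\tfrac{1-r}2|a-b|^2\le l\le-\tfrac r2|a-b|^2,$$
which contradicts $a\ne b$. $\square$

In particular, if $S$ is nonempty and any two distinct points of $S$ are as in **a**, every trajectory converges weakly.

Formula (1) also suggests how convergence can fail. Think of $\langle y^-,a\rangle$ as a debt. The point $x$ may move away from $a$ without increasing $D(a,t)$, provided that the debt is being repaid. In finite dimension no debt remains when $x$ is close to $a$. In $\ell^2$, a debt of fixed size can be carried by a remote coordinate at almost no cost in distance, and then handed over to a more remote one.

## 3 Prescribing the trajectories of the (SRB) system.

We call *kernel* a continuous function $\theta:[0,+\infty[\to\mathbb R$, extended by $+\infty$, of one of two types.

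- *Euclidean:* $\theta(r)=r^2/2$. We put $\alpha=1$, $\theta'(0)=0$ and $\theta''(0)=1$.
- *Barrier:* $\theta$ is $\mathcal C^\infty$ on $]0,+\infty[$, with $\theta''\ge\alpha>0$, $\theta'(0^+)=-\infty$, and $r^2\theta''(r)\to0$ as $r\to0$. We put $\theta''(0)=+\infty$.

In both cases $(\partial\theta)^{-1}$ is a nondecreasing function defined on all of $\mathbb R$. It is $v\mapsto v^+$ in the first case and is smooth in the second.

Given an initial point $x^0\in\ell^2_{++}$, let (SRB$_\theta$) be the system (SRB) associated with
$$h(x)=\sum_j\big[\theta(x_j)-\theta(x_j^0)-\theta'(x^0_j)(x_j-x_j^0)\big].\tag{3}$$
The affine terms make each summand nonnegative and disappear from the dynamics. Hypothesis **H3** holds and $\partial h(x^0)=\{0\}$, so exactly one trajectory starts from $x^0$. The Euclidean kernel gives (LVVB), and $\theta(r)=\frac\nu2r^2+\mu r\ln r$ gives (RLV$_\mu$).

**Definition.** A *move* is a family of continuous, piecewise $\mathcal C^\infty$ functions $(x_j(s),v_j(s))_{j\ge1}$ on $[0,1]$ such that

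1. $v_j(s)\in\partial\theta(x_j(s))$;
2. each $v_j$ is monotone, and all but finitely many are constant.

Smoothness is understood up to the ends of each of finitely many pieces. The points $x(s)$ are the *positions* of the move.

A *chain* is a sequence of moves, each starting with the values of $(x,v)$ at which the previous one ends. Its positions are required to be bounded in $\ell^2$, and its first position to have positive coordinates. The *defect* of its $n$-th move is the least $\delta_n\ge0$ such that
$$\langle v'(s),z-x(s)\rangle\ge-\delta_n$$
for all $s$ and all positions $z$ of later moves.

Defects are finite. When $z$ is a later position of the *same* move, every term $v_j'(s)(z_j-x_j(s))$ is nonnegative by monotonicity.

**Theorem 3.1** *Let a chain satisfy $\delta_n\le Me^{-2n}$ for some $M$, let $K$ be its set of weak cluster points as $n\to\infty$, and let $\zeta\ge0$. There exist $\Phi\in\mathcal F$ and $x^0\in\ell^2_{++}$ such that the following hold for the trajectory of (SRB$_\theta$).*

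- **a.** *The coordinate $x_0(t)$ decreases to $\zeta$, and $(x_j(t))_{j\ge1}$ runs through the chain.*
- **b.** *The set of minimum points of $\Phi$ on $\ell^2$ is $\{\zeta\}\times\overline{\operatorname{conv}}\,K$.*
- **c.** *If $X_n$ is the last position of the $n$-th move, then $\big|\frac1{t_n}\int_0^{t_n}x\,dt-(\zeta,X_n)\big|\to0$ for some $t_n\to+\infty$.*

The idea of slowing down a curve until it becomes a convex gradient trajectory is due, in the Euclidean unconstrained setting, to Durand-Cartagena and Lemenant [11]. The smoothing in step 3 is that of Ghomi [12], and the function $\Phi_0$ in step 4 is as in Azagra and Ferrera [5].

**Proof.** *Step 1: adding the clock.* Run the $n$-th move over $\sigma\in[n-1,n]$ by a smooth nondecreasing change of parameter with slope at most $4$. Choose it constant on the first and last thirds of the interval, and with a short pause at each break point. Keep the first position for $\sigma\in[-1,0]$. Add the coordinate $\gamma_0(\sigma)=\zeta+Ze^{-\sigma}$, with dual coordinate $\theta'(\gamma_0(\sigma))$.

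We obtain smooth curves $\gamma$ and $V$ with $V_j\in\partial\theta(\gamma_j)$. The curve $\gamma$ is bounded, and only finitely many coordinates vary on each compact interval. If $\alpha Z^2\ge16M+1$, then
$$\langle V'(\sigma),\gamma(\tau)-\gamma(\sigma)\rangle\ge e^{-2\sigma}(1-e^{\sigma-\tau})\qquad(-1\le\sigma\le\tau).\tag{4}$$
Indeed, the clock contributes at least $\alpha Z^2$ times the right side. The contribution of the other coordinates is nonnegative unless $\sigma\in[n-\frac23,n-\frac13]$ and $\tau>n$ for some $n\ge1$. In that case it is at least $-4Me^{-2\sigma}$, while $1-e^{\sigma-\tau}\ge\frac14$.

*Step 2: convex data along a compact arc.* Fix $n\ge1$ and put $T=n+1$, $I=[-1,T]$. Let $E$ be the finite dimensional space of the coordinates which vary on $I$, let $p_E$ be the projection on $E$, and let $\bar\gamma=p_E\gamma$.

By (4), $g=\langle V',\gamma'\rangle$ is positive. Hence there are $c_0>0$ and $d\in]0,\frac12]$ such that $\langle V'(s),\gamma'(r)\rangle\ge c_0$ for $r,s\in I$ with $|r-s|\le d$. For a large $L$, define
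$$f(\sigma)=\int_\sigma^Te^{-Lr}g(r)\,dr,\qquad G(\sigma)=-e^{-L\sigma}V'(\sigma),\qquad A_\sigma(x)=f(\sigma)+\langle G(\sigma),x-\bar\gamma(\sigma)\rangle.$$
We claim that, for some $c_1>0$,
$$B(\sigma,\tau):=f(\tau)-A_\sigma(\bar\gamma(\tau))\ge c_1(\tau-\sigma)^2\qquad(\sigma,\tau\in I).\tag{5}$$

Since $f'=\langle G,\gamma'\rangle$, we have
$$B(\sigma,\tau)=\int_\sigma^\tau\!\!\int_\sigma^r e^{-Ls}\langle LV'(s)-V''(s),\gamma'(r)\rangle\,ds\,dr.$$
For large $L$, this proves (5) when $|\tau-\sigma|\le d$. When $\tau\ge\sigma+d$, even if $\tau>T$, inequality (4) gives
$$A_\sigma(\bar\gamma(\tau))\le e^{-L\sigma}\Big(\frac{\max_Ig}L-e^{-2T}(1-e^{-d})\Big)<0\tag{6}$$
for large $L$. When $\tau\le\sigma-d$, we have
$$e^{L\sigma}B(\sigma,\tau)\ge c_0\frac{e^{Ld}-1}{L}-C,$$
with $C$ independent of $L$. Thus, for large $L$, the function $B$ is positive on the compact subset $|\tau-\sigma|\ge d$ of $I^2$, and (5) follows.

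We also record that
$$A_\sigma(\bar\gamma(\tau))\le f(T-d)<f(n)\qquad(\sigma\in I,\ \tau\ge T).\tag{7}$$
This follows from (6) if $\sigma\le T-d$, and from (4) otherwise.

*Step 3: a smooth extension.* For $x\in E$ set
$$\Psi_0(x)=\max_{\sigma\in I}\{A_\sigma(x)+\epsilon|x-\bar\gamma(\sigma)|^2\}.$$
This is $\epsilon|x|^2$ plus a Lipschitz convex function.

Take $\epsilon>0$ small. By (5), at $x=\bar\gamma(\tau)$ with $\tau\in I$, the expression in braces is at most $f(\tau)-\frac{c_1}2(\tau-\sigma)^2$, with equality at $\sigma=\tau$. For $\tau$ interior to $I$, the maximizer is therefore unique and nondegenerate. By the implicit function theorem, $\Psi_0$ is $\mathcal C^\infty$ on an open neighbourhood $U$ of the arc $\bar\gamma([0,T-d])$. Along this arc its value is $f$ and its gradient is $G$. Decreasing $\epsilon$ and using (7), we also get
$$\sup_{\tau\ge T-d}\Psi_0(\bar\gamma(\tau))<f(n).\tag{8}$$

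Let $\varphi\in\mathcal C_c^\infty(U)$ equal $1$ near the arc, let $\widetilde\Psi_0$ be a mollification of $\Psi_0$, and put
$$\Psi=\widetilde\Psi_0+\varphi\,(\Psi_0-\widetilde\Psi_0).$$
The first term is $2\epsilon$-strongly convex, and the second tends to $0$ in $\mathcal C^2$ with the radius of mollification. For a small radius, $\Psi$ is thus smooth and strongly convex, agrees with $\Psi_0$ near the arc, and satisfies (8). Its derivatives of each order $\ge2$ are bounded.

Fix a smooth convex function $\chi$ with $\chi=0$ on $]-\infty,0]$, $\chi'>0$ on $]0,+\infty[$ and $\chi'=1$ on $[1,+\infty[$. Set
$$\Phi_n(x)=\chi\big(\Psi(p_Ex)-f(n)\big).$$
As $\Psi$ is coercive on $E$, we have $\Phi_n\in\mathcal F$. Moreover $\Phi_n(\gamma(\sigma))=0$ for $\sigma\ge n$, and
$$\nabla\Phi_n(\gamma(\sigma))=-\Lambda_n(\sigma)V'(\sigma)\qquad(\sigma\ge0),$$
where $\Lambda_n$ is continuous, takes values in $]0,1]$ on $[0,n[$, and vanishes afterwards.

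At $\sigma=n$ only the clock moves, so $G(n)$ is a positive multiple of the basis vector of index $0$. Convexity of $\Psi$ then yields
$$\Phi_n(x)=0\ \Rightarrow\ x_0\le\gamma_0(n).\tag{9}$$

*Step 4: summation.* Write $W=\overline{\operatorname{conv}}\,\gamma([0,+\infty[)$ as a countable intersection of half-spaces $\langle\xi_i,x\rangle\le l_i$, with $|\xi_i|=1$. The function $\Phi_0(x)=\sum_i2^{-i}\chi(\langle\xi_i,x\rangle-l_i)$ belongs to $\mathcal F$ and has zero set $W$. Put
$$\Phi=\Phi_0+\sum_{n\ge1}w_n\Phi_n,\qquad 0<w_n\le2^{-n}.$$
Choose $w_n$ so small that the value and gradient of $w_n\Phi_n$ at $0$, and the uniform norms of its derivatives of orders $2,\dots,n+1$, are at most $2^{-n}$. Then $\Phi\in\mathcal F$ and $\nabla\Phi(\gamma)=-\Lambda V'$, where $\Lambda=\sum w_n\Lambda_n$ is continuous with values in $]0,1]$.

The map $t(\sigma)=\int_0^\sigma dr/\Lambda(r)$ is a $\mathcal C^1$ diffeomorphism of $[0,+\infty[$. The curves $x(t)=\gamma(\sigma(t))$ and $u(t)=V(\sigma(t))-V(0)$ solve (SRB$_\theta$) with $x^0=\gamma(0)$. This proves **a**.

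Each $\Phi_n$ vanishes on $\{\zeta\}\times\overline{\operatorname{conv}}\,K$, since its zero set is closed and convex. Conversely, a zero $z$ of $\Phi$ lies in $W$, and $z_0=\zeta$ by (9). If $z$ were outside $\{\zeta\}\times\overline{\operatorname{conv}}\,K$, separation would give $\xi$ and $l$ with $\limsup_{\sigma\to\infty}\langle\xi,\gamma(\sigma)\rangle<l<\langle\xi,z\rangle$. For large $C$, the inequality $\langle\xi,x\rangle-C(x_0-\zeta)\le l$ would hold along all of $\gamma$, hence on $W$. It fails at $z$, so **b** holds.

Finally, put $T_n=\int_0^{n-1/3}d\sigma/(w_n\Lambda_n)$. As the weights are chosen successively, we may also require $w_m\le2^{-m}/(nT_n)$ for all $n<m$. Then $t(n-\frac13)\le T_n$, while $t_n:=t(n+\frac13)\ge nT_n/3$. Between these two times the coordinates $j\ge1$ rest at $X_n$. Since $x$ is bounded, **c** follows. $\square$

## 4 The main result. Arbitrary continua as limit sets.

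Let $K$ be a nonempty compact connected set of nonnegative square summable sequences indexed by $j\ge1$, and let $Q=\overline{\operatorname{conv}}\,K$. Put
$$\varepsilon_j=\max_{p\in Q}p_j,\qquad \kappa_j=\varepsilon_j^2\sup_{p\in Q}\theta''(p_j).$$
We make two assumptions.

**H4.** All the $\varepsilon_j$ are positive and $\sum\kappa_j<\infty$. In particular $\sum\varepsilon_j^2<\infty$.

**H5.** Define functions on $Q$ by $\pi_0=1$ and $\pi_j(p)=p_j/\varepsilon_j$ for $j\ge1$. There is an at most countable family $(\lambda_i)$ of cluster points of the sequence $(\pi_j)$, for the uniform norm, such that each $\pi_j$, $j\ge0$, is a finite combination $\sum_ic_{ji}\lambda_i$, and $\sup_j\sum_i|c_{ji}|<\infty$.

**Lemma 4.1** *Under* **H4-5** *there is a chain with $\delta_n=O(e^{-2n})$ whose positions lie in the compact set $\prod_j[0,\varepsilon_j]$. Its limit set is $K$, and so is the set of cluster points of the end points of its moves. The series (3), taken over $j\ge1$ and based at its first position, is finite on $Q$.*

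**Proof.** Since $K$ is compact and connected, there is a sequence $(q^k)_{k\ge0}$ in $K$ with $|q^k-q^{k-1}|\to0$ which clusters at every point of $K$. Put
$$\eta_k=e^{-4k},\qquad\beta_i=\sum_{j\ge1}\kappa_j(|c_{ji}|+|c_{0i}|).$$
Then $\sum_i\beta_i<\infty$. Choose increasing finite sets $I_k$ with $\sum_{i\notin I_k}\beta_i\le\eta_k$.

*The blocks.* Choose successively integers $N_1<N_2<\cdots$ and blocks of distinct indices
$$B_k=\{j(k,i):i\in I_k\}\subset\,]N_k,N_{k+1}]$$
such that
$$\sum_{j>N_k}\kappa_j\le\eta_k,\qquad\|\pi_{j(k,i)}-\lambda_i\|_\infty\le\eta_k,\qquad\sum_{j\in B_k}\varepsilon_j^2\max_{[\eta_k\varepsilon_j,\varepsilon_j]}\theta''\le\eta_k.\tag{10}$$
The last condition holds for sufficiently remote indices, because $\varepsilon_j\to0$ and $r^2\theta''(r)\to0$.

The first position is $m$, where $m_j=\eta_k\varepsilon_j$ for $j\in B_k$ and $m_j=\varepsilon_j$ outside the blocks. We say that a block coordinate *carries the debt* $R\ge0$ when
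$$v_j=\theta'(m_j)-R/\varepsilon_j,\qquad x_j=(\partial\theta)^{-1}(v_j).\tag{11}$$
It then satisfies $0\le x_j\le m_j$. To move a coordinate *linearly* means that $x_j$ is affine in $s$ and $v_j=\theta'(x_j)$. Coordinates not mentioned in a move stay fixed.

*The moves.* A preliminary move brings the coordinates $j\le N_1$ linearly to $q^0_j$. It also raises the debt of each coordinate $j(1,i)$ at constant speed from $0$ to $R_i=2\beta_i$. Two moves then follow for each $k\ge1$.

The $k$-th *sweep* moves the coordinates $j\le N_k$ linearly from $q_j^{k-1}$ to $q^k_j$. Meanwhile the numbers $R_i$, initially equal to $2\beta_i$ for every $i$, evolve from their current values according to
$$R_i'(s)=\sum_{j\le N_k}\theta''(x_j)\,(\varepsilon_jc_{ji}-x_jc_{0i})\,x_j'.\tag{12}$$
During this sweep:

- the coordinate $j(k,i)$ carries the debt $(1-s)R_i(0)$, for $i\in I_k$;
- the coordinate $j(k+1,i)$ carries the debt $R_i(s)-(1-s)R_i(0)$, for $i\in I_{k+1}$.

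The $k$-th *release* moves the coordinates $N_k<j\le N_{k+1}$ linearly from $m_j$ to $q_j^k$.

Let us check that these are moves. The $j$-th term of (12) is the derivative of a function of $x_j$ alone, whose slope is at most $\kappa_j(|c_{ji}|+|c_{0i}|)/\varepsilon_j$ in absolute value. Once a coordinate enters the sum (12), it changes only during sweeps, so its contributions telescope. Hence $|R_i-2\beta_i|\le\beta_i$ and $|R_i'|\le\beta_i$ at all times. Consequently
$$\beta_i\le R_i\le3\beta_i,\qquad0\le R_i'(s)+R_i(0)\le4\beta_i.\tag{13}$$
Thus the old debts decrease to $0$, and the new ones increase from $0$ to $R_i(1)$, as required at the start of the next sweep. Each $v_j$ is smooth and monotone on each move. Each $x_j$ is smooth, except for at most one break point per move in the Euclidean case.

*The defect of a release.* Every position lies in $\prod[0,\varepsilon_j]$. The term of index $j$ in $\langle v',z-x\rangle$ is therefore at most $\varepsilon_j^2\max\theta''$ in absolute value, the maximum being taken between $m_j$ and $q_j^k$. By (10), the defect of the $k$-th release is at most $2\eta_k$. The same estimate, with any $p\in Q$ in place of $q^k$, shows that the series (3) converges on $Q$.

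*The defect of a sweep.* Consider the $k$-th sweep at parameter $s$, and a position $z$ of a later move.

Suppose first that $z$ belongs to the $k$-th release. The coordinates $j\le N_k$ and $j\in B_{k+1}$ have not moved since the end of the sweep, so their contributions are nonnegative. The coordinate $j(k,i)$ contributes at least $-R_i(0)\eta_k$. The total is at least $-3\eta_k\sum\beta_i$.

Otherwise there is $p\in Q$ such that
$$z_j=p_j\quad(j\le N_{k+1}),\qquad z_j\le p_j+\eta_{k+1}\varepsilon_j\quad(j\in B_{k+1}).$$
Indeed, take for $p$ the current point of the polygonal line through the $q^l$. By (12) and **H5**, the coordinates $j\le N_k$ contribute
$$\sum_{j\le N_k}\theta''(x_j)x_j'\,(p_j-x_j)=\sum_iR_i'(s)\lambda_i(p).\tag{14}$$
By (10) and (11), the coordinates $j(k,i)$ and $j(k+1,i)$ contribute at least
$$R_i(0)\big(\lambda_i(p)-2\eta_k\big)\quad\text{and}\quad-\big(R_i'(s)+R_i(0)\big)\big(\lambda_i(p)+2\eta_k\big)\tag{15}$$
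respectively. When we add (14) and (15), the terms in $\lambda_i(p)$ cancel for every $i\in I_k$. Since $0\le\lambda_i\le1$, the bounds (13) leave
$$\langle v'(s),z-x(s)\rangle\ge-14\eta_k\sum_{i\in I_k}\beta_i-9\sum_{i\notin I_k}\beta_i\ge-C\eta_k,$$
with $C$ independent of $k$.

The $k$-th sweep and release have ranks $2k$ and $2k+1$, whence $\delta_n=O(e^{-2n})$. Their positions are within $(\sum_{j>N_k}\varepsilon_j^2)^{1/2}$ of the segment $[q^{k-1},q^k]$. This gives the assertions on cluster points. $\square$

**Theorem 4.1** *Let $\theta$ be a kernel in the sense of section 3, for instance that of (LVVB) or of (RLV$_\mu$). Let $X$ be a nonempty compact connected metric space. There exist $\Phi\in\mathcal F$ and $x^0\in\ell^2_{++}$ such that:*

- **a.** *the trajectory of (SRB$_\theta$) starting from $x^0$ is relatively compact, and its limit set $\omega$ is homeomorphic to $X$;*
- **b.** *the minimum points of $\Phi$ on $\ell^2$ form the compact set $\overline{\operatorname{conv}}\,\omega$, which lies in $\ell^2_{++}\cap\operatorname{dom}h$;*
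- **c.** *every point of $\omega$ is a strong cluster point of the means $\frac1t\int_0^tx(s)\,ds$.*

*If $X$ has more than one point, neither the trajectory nor its means converge weakly.*

**Proof.** Let $(\xi_i)_{i\ge1}$ be dense in $X$. Put $f_0=1$ and $f_i=1-\frac12\min\{1,\operatorname{dist}(\cdot,\xi_i)\}$. These functions separate the points of $X$, take values in $[\frac12,1]$, and have maximum $1$.

Let $(i(j))_{j\ge1}$ take each value $0,1,2,\dots$ infinitely often. Choose $\varepsilon_j>0$ so small that $\varepsilon_j^2\max_{[\varepsilon_j/2,\varepsilon_j]}\theta''\le2^{-j}$. The map
$$\xi\longmapsto\big(\varepsilon_jf_{i(j)}(\xi)\big)_{j\ge1}$$
is a homeomorphism of $X$ onto a set $K$ satisfying **H4**.

On $Q$, the function $\pi_j$ depends only on $i(j)$, and it equals $1$ when $i(j)=0$. Hence every $\pi_j$, including $\pi_0$, is itself a cluster point of the sequence, and **H5** holds. Also $p_j\ge\varepsilon_j/2$ on $Q$. Apply Lemma 4.1, and then Theorem 3.1 with $\zeta=1$. $\square$

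## 5 Back to the model example.

We now prove the existence assertions of Theorem 2.1. Coordinate $0$ is the clock, with $\zeta=a_0=b_0$.

The coordinates $j\ge1$ outside $J$ may be set aside. Once the construction is made on the other coordinates, add the terms $\frac12x_j^2$ for these indices to $\Phi$, and give them positive square summable initial values. They then decay like $e^{-t}$.

We may thus take for $K=Q$ the segment $[a,b]$ without its coordinate $0$, and assume $\varepsilon_j=\max(a_j,b_j)>0$ for all $j\ge1$. Here $\kappa_j=\varepsilon_j^2$, so **H4** holds, and
$$\pi_j\big((1-s)a+sb\big)=\frac{(1-s)r_j+s(1-r_j)}{\max(r_j,1-r_j)}.$$

**Proof of c.** Two distinct cluster values of $(r_j)$ give two linearly independent cluster points of $(\pi_j)$. These form a basis of the affine functions on the segment. The $\pi_j$ are uniformly bounded, so their coefficients in this basis are bounded. Thus **H5** holds, and Lemma 4.1 and Theorem 3.1 apply. $\square$

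**Proof of b.** Now $\lambda_1=\lim\pi_j$ is not constant, so it forms a basis together with $\lambda_0=1$. The only part of **H5** which fails is that $\lambda_0$ is not a cluster point. We store the corresponding debt in a positive bump which travels to infinity, in the spirit of [6, 13].

Repeat the proof of Lemma 4.1 with $I_k=\{0,1\}$, changing only the treatment of the indices $j=j(k,0)$. For these, replace the approximation condition in (10) by $\varepsilon_j\le\eta_k^2$, set $m_j=\eta_k$, and replace (11) by
$$x_j=v_j=(m_j^2+2R)^{1/2}.$$
These coordinates are still smooth and monotone on each move, and $v_j'x_j$ is the derivative of the debt. We recheck their contributions to the defects.

- Let $z$ belong to the $k$-th release. The coordinate $j(k,0)$ decreases during both the $k$-th sweep and that release, while $j(k+1,0)$ rests during the release. Their contributions to $\langle v',z-x\rangle$ for the $k$-th sweep are nonnegative.
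- Let $z$ come after that release. For $j=j(k,0)$ we have $z_j\le\eta_k^2$ and $|v_j'|\le R_0(0)/\eta_k$, so $v_j'(z_j-x_j)\ge R_0(0)(1-\eta_k)$. For $j=j(k+1,0)$ we have $v_j'z_j\ge0$, so $v_j'(z_j-x_j)\ge-(R_0'(s)+R_0(0))$. Thus (15) holds with $\lambda_0=1$.
- The coordinate $j(k,0)$ adds at most $\eta_k^2$ to the defect of the $k$-th release.

Hence $\delta_n=O(e^{-2n})$ again. The positions are bounded, because $m\in\ell^2$ and at most two bumps are present at a time, each of height at most $(1+6\beta_0)^{1/2}$.

The first $N_k$ coordinates behave as before, and bounded coordinatewise convergence is weak convergence. The set of weak cluster points of the chain is therefore $K$, and Theorem 3.1 concludes the proof. $\square$

## 6 Extensions and limits of the construction.

**6.1.** The counterexample carries over to function spaces.

**Corollary 6.1** *Let $\Omega$ be a $\sigma$-finite measure space, and consider (LVVB) on the positive cone of $L^2(\Omega)$. All trajectories converge weakly, for every $\Phi$ satisfying* **H2** *with $S\neq\emptyset$, if and only if $L^2(\Omega)$ is finite dimensional.*

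**Proof.** Sufficiency is [3, Theorem 4.2]. If the dimension is infinite, partition $\Omega$, up to a null set, into a sequence of sets of finite positive measure. Their normalized indicator functions define an isometry $\iota:\ell^2\to L^2(\Omega)$ which commutes with the positive part. It maps a nonconvergent trajectory given by Theorem 4.1 to a trajectory for the objective $\Phi\circ\iota^*$, which attains its minimum on the cone. $\square$

**6.2.** The objectives in our examples cannot be polynomials. The inequality (16) below plays the part that evenness plays in Bruck's strong convergence theorem [9].

**Proposition 6.1** *Assume* **H1-3**, *with $\Phi$ a continuous polynomial and $S\ne\emptyset$. Every trajectory of (SRB) converges strongly to the minimum point $a$ of $h_0=h-\langle u(0),\cdot\rangle$ on $S$.*

**Proof.** The point $a$ exists and is unique, because it minimizes the strongly convex lower semicontinuous function $h_0$ on the closed convex set $\{\Phi\le\inf_{\operatorname{dom}h}\Phi\}$. Put
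$$e(t)=x(t)-a,\qquad g=\nabla\Phi(a),\qquad f(e)=\Phi(a+e)-\Phi(a)-\langle g,e\rangle.$$
Then $f\ge0$ and $\langle g,e(t)\rangle\ge0$. On $[0,1]$, the polynomial $s\mapsto f(se)$ lies between $0$ and $f(e)$. By equivalence of norms on polynomials of bounded degree,
$$f(-e)\le Cf(e),\tag{16}$$
where $C$ depends only on the degree. Convexity now gives
$$-\langle\nabla\Phi(x(s)),e(t)\rangle\le f(-e(t))+\langle\nabla f(e(s)),e(s)\rangle\le C\,[\Phi(x(t))-\Phi(a)]+\langle\nabla\Phi(x(s)),e(s)\rangle.$$
The last term equals $-\frac d{ds}D(a,s)$, because $D(a,s)=h(a)+h^*(u(s))-\langle u(s),a\rangle$. Integration over $s\in[T,t]$ yields
$$\langle u(t)-u(T),e(t)\rangle\le Ct\,[\Phi(x(t))-\Phi(a)]+D(a,T)-D(a,t).\tag{17}$$
The gap $\Phi(x(t))-\Phi(a)$ is nonincreasing, and it is integrable since it is at most $-\frac d{dt}D(a,t)$. So the first term on the right of (17) tends to $0$.

Let $z$ be a weak cluster point of the bounded curve $x$. Then $\Phi(z)\le\Phi(a)$ and $\langle g,z-a\rangle\ge0$, so $f(z-a)=\langle g,z-a\rangle=0$. The polynomial $\Phi$ is thus constant on the line $a+\mathbb R(z-a)$ and, by convexity, on every parallel line. Therefore $u(T)-u(0)$ is orthogonal to $z-a$. It follows that $\langle u(T)-u(0),e(t)\rangle\to0$ as $t\to\infty$.

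Letting $t$ and then $T$ tend to infinity in (17), we get $\limsup\langle u(t)-u(0),e(t)\rangle\le0$. Finally, strong convexity gives
$$h_0(x(t))+\tfrac\alpha2|e(t)|^2\le h_0(a)+\langle u(t)-u(0),e(t)\rangle,$$
while $\liminf h_0(x(t))\ge h_0(a)$ by weak lower semicontinuity and the choice of $a$. Hence $e(t)\to0$. $\square$

We do not know whether a real analytic convex objective can give a nonconvergent trajectory on $\ell^2_+$, nor whether nonconvergence can persist under perturbation of the initial point.
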